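# Distributed online estimation of biophysical neurons in an unobserved network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing adaptive observers for conductance-based networks need the voltage of every neuron that projects onto the recorded ones, and they need persistent excitation. We remove both requirements when the recorded neurons receive independent white current noise. Our observer estimates the ionic maximal conductances of a neuron from its voltage alone, and the conductance of a synapse from the two voltages at its ends. The estimated currents must have known kinetics, known reversal potentials and distinct activation curves. The inputs and a recurrent hidden network of any size may be unknown, subject to uniform bounds on each neuron's parameters, its total conductance, and the analyticity of its kinetics and input. From an exact passive recording of length $T$, constant conductances are estimated with error $T^{-1/2}$ times a power of $\log T$, uniformly in the network size, using $O(\log T)$ states per parameter. For synapses, no estimator has a worst-case error of smaller order than $(\log T)/\sqrt T$. Under a further nondegeneracy condition, the law of the same voltages also determines the kinetics.

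## I. Introduction

Voltage imaging gives access to the membrane potentials of many neurons in an intact circuit [1]. Turning these signals into estimates of maximal conductances would allow neuromodulation and plasticity to be monitored as they occur. In a living brain, however, most of the input to a recorded cell comes from cells that are not recorded. This input is shared between neurons, and it responds to their activity.

When the input is known, conductances can be found by linear regression [2], or online by adaptive observers based on Recursive Least Squares (RLS) [3]. Burghi, O'Leary and Sepulchre [4] distributed such an observer over neurons and membrane currents, and proved convergence under a strengthened excitation condition. These observers use every presynaptic voltage. Hidden neurons are known to distort inferred couplings [5]. The usual response is to fit a model of the missing input [6] or of the missing cells [7].

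Closer to our approach are methods that use only the two ends of a connection. Zhang et al. [8] infer delayed interactions from correlations produced by fast noise. De Santis et al. [9] determine the existence and sign of a synapse in a point-process model from pairs of spike trains. Identifiability with latent variables has also been studied for linear diffusions [10]. We know of no published method that consistently estimates ionic or synaptic maximal conductances from passive recordings in an unknown recurrent network.

In this paper we construct such an estimator, in the form of a distributed observer, and show that its worst-case rate is optimal up to logarithmic factors. The construction exploits Ohm's law. However complicated the hidden network is, the current it injects is affine in the voltage of the receiving cell, given the other states. A third-order commutator of the network's generator therefore cancels it exactly, and causal filters can evaluate this commutator from voltage data. We assume no stationarity, mixing or weak coupling, and we derive excitation from the noise.

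Section II describes the networks considered. Section III gives the observer, its error bound and the lower bound. Section IV treats Hodgkin–Huxley networks and unknown kinetics, and Section V discusses limitations. Proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean or induced norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $[A,B]=AB-BA$. A function is identified with the operator that multiplies by it. The pseudoinverse of $R$ is $R^\dagger$.

## II. Background

We use the network model of [4] with unit capacitances, and add current noise and electrical coupling. For $l=1,\dots,N$,

$$
dv_l=F_l\,dt+\beta_l\,dB_l,\qquad
F_l=u_l(t)+\sum_{c\in\mathcal I_l}\mu_c(t)\,\Pi_c(w)\,(\nu_c-v_l)+\sum_{j\ne l}d_{lj}(v_j-v_l). \tag{1}
$$

The $B_l$ are independent Brownian motions, and $\beta_l,d_{lj}\ge0$. The $d_{lj}$ can represent gap junctions or dendritic compartments, and need not be symmetric. Each current $c$ is of one of three kinds:

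- a *leak* current, with $\Pi_c=1$;
- an *ionic* current, with $\Pi_c=m^ph^q$, integers $p,q\ge0$, $p+q\ge1$, and gates driven by $v_l$;
- a *synaptic* current, with $\Pi_c=s$ and a gate driven by the voltage of another neuron.

Each current has its own gates, and gates with exponent zero are omitted. A gate $w_r$ driven by the voltage $v$ obeys $\dot w_r=g_r(v,w_r)$, where

$$
g_r=\frac{\sigma_r(v)-w_r}{\tau_r(v)}\quad\text{(ionic)},\qquad
g_r=a_r\sigma_r(v)(1-w_r)-b_rw_r\quad\text{(synaptic)}. \tag{2}
$$

Here $\sigma_r(v)=(1+e^{-(v-\rho_r)/\kappa_r})^{-1}$ and $\tau_r(v)=\underline\tau_r+(\overline\tau_r-\underline\tau_r)e^{-(v-\zeta_r)^2/\chi_r^2}$, with $a_r,b_r,\underline\tau_r,\overline\tau_r>0$. In both cases $g_r=g_r^+(v)(1-w_r)-g_r^-(v)w_r$ with $g_r^\pm>0$.

Fix $M\ge2$. Call a function $f$ *regular* if $|f^{(j)}|\le M^{j+1}j!$ everywhere, for all $j\ge0$.

**Assumption 1.** The following hold for every neuron, current and gate.

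1. The functions $u_l$ and $g_r^\pm$ are regular, and $g_r^++g_r^-\ge1/M$.
2. We have $\mu_c(t)=\bar\mu_c\eta_c(t)$, where $\bar\mu_c\ge0$ and $\eta_c$ is regular with values in $[0,1]$. Moreover $\sum_{c\in\mathcal I_l}\bar\mu_c+\sum_jd_{lj}\le M$, and each neuron has a leak conductance of at least $1/M$ at all times.
3. The numbers $|\nu_c|$, $p+q$, $\beta_l$ and $|v_l(0)|$ are at most $M$. The initial state is deterministic, with gates in $[0,1]$.

There is no bound on $N$. By Cauchy's estimates, any network (1)–(2) with constant conductances, positive leaks and multisine inputs satisfies the assumption for some $M$. Shared coloured noise can be included as the voltage of a hidden unit.

We group the unknown conductances into *blocks*. The ionic block of neuron $k$ consists of all its ionic currents, and its only voltage is $v_k$. The synaptic block from $k$ to $i\ne k$ consists of all synapses from $k$ to $i$, and its voltages are $v_k$ and $v_i$.

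The vector $\theta$ collects the maximal conductances of one block. Its entries may be zero, so absent synapses are covered. The *block model* is the list of the block's exponents, reversal potentials and functions $g_r$. Our task is to estimate $\theta$ from measurements $y_l$ of the block's voltages alone.

## III. Distributed adaptive observer

The observers of [3], [4] regress the voltage dynamics on the membrane currents. Here most of those currents are unavailable, so a different regression is needed. Let

$$
L=\partial_t+\sum_l\Big(F_l\,\partial_{v_l}+\tfrac12\beta_l^2\,\partial_{v_l}^2\Big)+\sum_rg_r\,\partial_{w_r}
$$

be the generator of the whole network, and define

$$
D_k=[L,v_k]=F_k+\beta_k^2\partial_{v_k},\qquad
E_k=[D_k,[D_k,[D_k,L]]],\qquad
E_{ik}=[E_k,D_i]. \tag{3}
$$

Set $E=E_k$ for an ionic block and $E=E_{ik}$ for a synaptic block. Define the regressor $\Phi$, with one entry per current, by

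$$
\begin{aligned}
\Phi_c&=-3\beta_k^4\,\partial_{v_k}\Big((\nu_c-v_k)\sum_r\partial_{w_r}\Pi_c\;\partial_{v_k}g_r\Big)&&\text{(ionic)},\\
\Phi_c&=\beta_k^6\,a_r\sigma_r'''(v_k)\,(1-w_r)(\nu_c-v_i)&&\text{(synaptic, with gate }w_r).
\end{aligned} \tag{4}
$$

**Proposition 1.** *If $\beta_k>0$, then $E$ applied to the constant function $1$ satisfies $E1=\Phi^{\mathsf T}\theta$.*

*Proof.* See Appendix A.

The right-hand side involves only the block. The left-hand side involves the unknown operator $L$, which the observer replaces by a fixed filter. For an integer $n\ge2$ and $\gamma=n^4$, let $\mathcal L$ map a signal $H$ to

$$
\mathcal LH=-\gamma\sum_{j=0}^{n-1}j\,z_j,\qquad
\dot z_j=\gamma\,(H-z_0-\dots-z_j),\quad z_j(0)=0. \tag{5}
$$

This is a causal approximation of $-d/dt$. In time averages it acts as the adjoint of $L$, whatever the network. We therefore reverse the order of the products in (3) and put

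$$
\mathcal D_k=[y_k,\mathcal L],\qquad
\mathcal E_k=[[[\mathcal L,\mathcal D_k],\mathcal D_k],\mathcal D_k],\qquad
\mathcal E_{ik}=[\mathcal D_i,\mathcal E_k].
$$

Let $\mathcal E$ be $\mathcal E_k$ or $\mathcal E_{ik}$ according to the block, acting on each component of a vector signal. The observer of the block is

$$
\begin{aligned}
\dot{\hat w}_r&=g_r(y_k,\hat w_r),&\hat\Phi&=\Phi(y,\hat w),&\Psi&=\hat\Phi/(1+|\hat\Phi|^2),\\
\dot Q&=\alpha(\mathcal E\Psi-Q),&\dot R&=\alpha(\Psi\hat\Phi^{\mathsf T}-R),&\hat\theta&=\operatorname{sat}(R^\dagger Q).
\end{aligned} \tag{6}
$$

Here $\alpha>0$ is a forgetting rate, $\hat w_r(0)\in[0,1]$, $Q(0)=0$ and $R(0)=0$. The map $\operatorname{sat}$ clips each entry to $[0,M]$.

**Remark 1.** The observer is an ordinary differential equation with $O(n)$ states per parameter, plus one matrix $R$ of the size of the block. Different blocks exchange no information. Besides the block model and the clipping level, it uses only $\beta_k$, which an exact recording reveals through its quadratic variation.

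**Remark 2.** The second line of (6) is the information form of RLS with instrumental variables [11]. Deriving moment conditions from a Markov generator goes back to [12]. The new ingredients are Proposition 1 and the causal evaluation of $E$ without access to the state.

**Assumption 2.** The one or two neurons of the block have $\beta_l\ge1/M$. The pairs $(\rho_r,|\kappa_r|)$ of the block's gates are pairwise distinct.

Unlike persistent excitation, this condition can be checked on the model.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $|\dot\theta|\le\delta$, and that the measurement errors are arbitrary measurable processes with $|y_l-v_l|\le\varepsilon\le1$. Then for all $n\ge2$, $\alpha\in(0,1]$ and $t\ge1/\alpha$, the observer (6) satisfies*

$$
\|\hat\theta(t)-\theta(t)\|_2\le C\Big(n^{30}(\sqrt\alpha+\varepsilon)+2^{-n}+\frac\delta\alpha\Big),
$$

*where $C$ depends only on $M$ and the block model. In particular, if $\delta=\varepsilon=0$ and $T\ge4$, the choice $\alpha=1/T$, $n=\lceil\log_2T\rceil$ gives*

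$$
\|\hat\theta(T)-\theta\|_2\le C\,\frac{(\log T)^{30}}{\sqrt T}.
$$

*Proof.* See Appendix B.

**Remark 3.** Other choices of $\alpha$ and $n$ give bounds for all large times. Up to logarithmic factors, the error is of order $\varepsilon$ when $\delta=0$ and $\alpha=\varepsilon^2$. It is of order $\delta^{1/3}$ when $\varepsilon=0$ and $\alpha=\delta^{2/3}$.

Some logarithmic loss is unavoidable, because hidden pathways can closely imitate a direct synapse.

**Theorem 2.** *There exist $M$, $c_*>0$ and a synaptic block model with one current such that the following holds for all large $T$. For every estimator $\hat\theta$ based on the exact paths of $(v_k,v_i)$ on $[0,T]$, some network with constant conductances satisfying Assumptions 1 and 2 has*

$$
\mathbb E|\hat\theta-\theta|\ge c_*\,\frac{\log T}{\sqrt T}.
$$

*Proof.* See Appendix C.

## IV. Application to biophysical neural networks

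**Example 1.** Take the two mutually inhibitory Hodgkin–Huxley neurons studied in [4], add current noise, and embed them in any network satisfying Assumption 1. Writing primes for voltage derivatives, each neuron has the ionic regressors

$$
\Phi_{\rm Na}=-3\beta^4\big((\nu_{\rm Na}-v)(3m^2h\,g_m'+m^3g_h')\big)',\qquad
\Phi_{\rm K}=-12\beta^4m_{\rm K}^3\big((\nu_{\rm K}-v)\,g_{m_{\rm K}}'\big)'.
$$

The distinctness condition holds when the three half-activation potentials differ. It is vacuous for the two synaptic blocks, which are scalar. Four separate observers therefore recover all six conductances at the rate of Theorem 1. They need neither the applied currents nor the leak parameters. The synaptic observers also need no knowledge of the ion channels of either cell.

**Example 2.** Noise cannot be dispensed with. Suppose that $\beta_k=0$ and that neuron $k$ has no electrical coupling. Add a hidden copy of $k$ with the same inputs and initial state. Moving synaptic conductance from $k$ to its copy then changes no voltage. Similarly, the leak is not identifiable even with noise, since a synapse from a hidden neuron at rest acts exactly as a leak.

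### A. Unknown kinetics

Unknown internal dynamics are left open in [4]. The operator $\mathcal E$ uses no kinetic model, and this lets us show that the kinetics are identifiable despite the hidden network.

**Theorem 3.** *Consider two networks satisfying Assumption 1, and in each a block satisfying Assumption 2 with constant, positive conductances. Let the blocks be both ionic or both synaptic. In the ionic case, suppose that every current with $p+q=1$ has a nonconstant $\tau_r$. If the voltages of the two blocks have the same law on $[0,\infty)$, then, up to relabelling, the blocks have the same number of currents, exponents, kinetics, reversal potentials and maximal conductances.*

*Proof.* See Appendix D.

## V. Discussion

Within the model (1)–(2), an unrecorded network costs only a power of $\log T$ in the estimation of a recorded neuron's ionic conductances, or of a synapse between recorded neurons. The decoupling between neurons and synapses comes from an exact identity, so it requires no stronger excitation. This gives a theoretical basis for the monitoring of excitability in intact tissue proposed in [4].

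The results concern rates, and we make no claim about performance at experimental recording lengths. The exponent 30 has not been optimized, and the constant in Theorem 1 comes partly from a compactness argument. The regressors scale as $\beta_k^4$ and $\beta_k^6$, so weak noise can be expected to require very long recordings.

The model excludes transmission delays, noise in the gates, and synaptic currents that are nonlinear in the postsynaptic voltage. Theorem 3 establishes identifiability only. An observer with a rate for unknown kinetics remains to be designed.

## Appendix

### A. Proof of Proposition 1

We use the classical conjugation that puts a diffusion operator in Schrödinger form [13]. Write $\partial=\partial_{v_k}$, $\beta=\beta_k$ and $U=\beta^{-2}\int_0^{v_k}F_k\,dv_k$. Then $D_k=\beta^2e^{-U}\partial\,e^U$, so

$$
E_k=\beta^6e^{-U}[\partial,[\partial,[\partial,\tilde L]]]\,e^U,\qquad \tilde L=e^ULe^{-U}.
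$$

The operator $\tilde L$ is obtained from $L$ by replacing each derivative $\partial_x$ by $\partial_x-U_x$, where $U_x=\partial_xU$. A commutator with $\partial$ differentiates its coefficients in $v_k$.

Every $F_l$ and every $U_{v_l}$ is affine in $v_k$, while $U_t$ and the $U_{w_r}$ are at most quadratic. All coefficients of $\tilde L$ are therefore at most quadratic in $v_k$, except in the terms $g_r(\partial_{w_r}-U_{w_r})$ whose gate is driven by $v_k$. The third derivative of such a term is

$$
g_r'''(\partial_{w_r}-U_{w_r})-3g_r''U_{w_r}'-3g_r'U_{w_r}''.
$$

Since $U'_{w_r}=\beta^{-2}\partial_{w_r}F_k$, conjugating back gives

$$
E_k=\sum_{r\text{ driven by }v_k}\Big(\beta^6g_r'''\,\partial_{w_r}-3\beta^4\big(g_r'\,\partial_{w_r}F_k\big)'\Big).
$$

Among these gates, only the ionic gates of neuron $k$ appear in $F_k$. Applying $E_k$ to $1$ proves the ionic case.

The coefficients of $E_k$ do not depend on $v_i$. Hence $[E_k,D_i]=[E_k,F_i]=\beta^6\sum_rg_r'''\,\partial_{w_r}F_i$, where the sum is over the same gates. This is the synaptic case. ∎

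### B. Proof of Theorem 1

The constant $C$ depends only on $M$ and the block model, and may change between occurrences. Functions of $(t,v,w)$ are evaluated along the solution. We write

$$
\langle H\rangle=\int_0^t\alpha e^{-\alpha(t-s)}H(s)\,ds .
$$

If $dV=A\,dt+\sum_lG_l\,dB_l$, integration by parts and the Itô isometry give

$$
\|\langle A\rangle\|_2\le3\alpha\sup_s\|V\|_2+\sqrt\alpha\,\sup_s\sum_l\|G_l\|_2. \tag{7}
$$

We first bound powers of $L$ independently of $N$. We then show that $\mathcal E$ evaluates $E$, and finally that $R$ is invertible with high probability.

**Lemma 1.** *For all $l$, $t$ and $p\ge1$, we have $\|v_l\|_p\le Cp$. Let $f$ be obtained from $1$ by applying at most nine operators, each either $L$ or multiplication by a voltage. Then, for $0\le j\le n$,*

$$
\|L^jf\|_4+\sum_l\|\partial_{v_l}L^jf\|_4\le C(Cn^3)^j .
$$

*Proof.* The gates stay in $[0,1]$ and the drift grows linearly. The solution is therefore global, and by Gronwall's inequality it has exponential moments on bounded time intervals.

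Let $\phi(v)=\cosh v$ or $\phi(v)=v^2$. Convexity gives $\phi'(v_l)(v_j-v_l)\le\phi(v_j)-\phi(v_l)$. With the lower bound on the leak, this yields

$$
L\phi(v_l)\le K_0-\frac{\phi(v_l)}M+\sum_jd_{lj}\big(\phi(v_j)-\phi(v_l)\big) \tag{8}
$$

for some $K_0=K_0(M)$. Taking expectations and using comparison for cooperative linear systems, we get $\mathbb E\cosh v_l\le\max\{\cosh M,MK_0\}$. The moment bound follows.

For the second claim, we call the following functions *letters*:

- a voltage or a gate, with weight $1$;
- $\psi^{(j)}/(M^{j+1}j!)$, with weight $j+1$, where $\psi$ is one of $u_l$, $\eta_c$, $g_r^\pm$.

Each letter depends on one variable, and every letter other than a voltage is bounded by $1$. Let $\mathcal P_j$ be the absolutely convex hull of the products of letters that contain at most $j$ voltages and have total weight at most $(M+3)j$.

Consider all first partial derivatives of a product of weight $d$. They are combinations of products of weight at most $d+1$, with no additional voltages. Their coefficients, summed over all variables, total at most $Md$.

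Each $F_l$ and each $g_r$ is a combination of products with at most one voltage and weight at most $M+2$. By Assumption 1, the absolute values of its coefficients sum to at most $C$. Consequently $L\mathcal P_j\subset Cj^2\mathcal P_{j+1}$ for $j\ge1$.

For $h\in\mathcal P_j$, Hölder's inequality and the moment bound give $\|h\|_4+\sum_l\|\partial_{v_l}h\|_4\le(Cj)^j$. Since $f\in C\mathcal P_{10}$, the quantity in the lemma is at most

$$
C\big(C(j+10)^2\big)^j\big(C(j+10)\big)^{j+10}.
$$

For $j\le n$ this is at most $C(Cn^3)^j$, after enlarging $C$. ∎

Let $\mathcal E_v$ denote $\mathcal E$ with the exact voltages in place of the measurements.

**Lemma 2.** *For every continuous adapted scalar process $H_0$ with $|H_0|\le1$,*

$$
\|\langle\mathcal E_vH_0-H_0\,\Phi^{\mathsf T}\theta\rangle\|_2\le C(n^{26}\sqrt\alpha+2^{-n}).
$$

*Proof.* Let $S$ be the lower shift matrix on $\mathbb R^n$, let $\Lambda=(I-S)^{-1}$, and let $\mathbf c=-\gamma(0,1,\dots,n-1)^{\mathsf T}$. Then (5) reads

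$$
\dot z=\gamma(\mathbf 1H-\Lambda z),\qquad \mathcal LH=\mathbf c^{\mathsf T}z .
$$

Since $\Lambda+\Lambda^{\mathsf T}=I+\mathbf 1\mathbf 1^{\mathsf T}$, we have $|e^{-\gamma\Lambda t}|\le e^{-\gamma t/2}$. Put $Z_j=\gamma^{-j}\mathbf c^{\mathsf T}(I-S)^jz$, so that $Z_0=\mathcal LH$. Then

$$
\|Z_j(t)\|_p\le n^6(2/\gamma)^j\int_0^t\gamma e^{-\gamma(t-s)/2}\,\|H(s)\|_p\,ds. \tag{9}
$$

For $j<n$, the vector $(I-S)^{j+1}\mathbf 1$ lists the coefficients of the polynomial $(1-x)^j$. The functional $\mathbf c^{\mathsf T}$ returns $-\gamma$ times the derivative of a polynomial at $x=1$. Therefore

$$
\dot Z_{j+1}=\mathbb 1_{\{j=1\}}H-Z_j,\qquad 0\le j<n .
$$

Let $H$ be adapted, let $f$ be as in Lemma 1, and set $V=\sum_{j<n}Z_{j+1}L^jf$. The $Z_j$ are adapted and have finite variation. In Itô's formula the drift telescopes, giving

$$
dV=\big(H\,Lf-f\,\mathcal LH+Z_nL^nf\big)\,dt+\sum_l\beta_l\sum_{j<n}Z_{j+1}\,\partial_{v_l}L^jf\;dB_l .
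$$

By (9) and Lemma 1, both suprema in (7) are at most

$$
Cn^2\sum_{j<n}(C/n)^j\,\sup_s\|H\|_4\le Cn^2\sup_s\|H\|_4 ,
$$

where we used $n^j\ge j!$. Likewise, $\|Z_nL^nf\|_2\le Cn^6(C/n)^n\sup_s\|H\|_4\le C4^{-n}\sup_s\|H\|_4$. Hence

$$
\|\langle f\,\mathcal LH-H\,Lf\rangle\|_2\le C(n^2\sqrt\alpha+4^{-n})\sup_s\|H\|_4. \tag{10}
$$

The operator $E$ is a signed sum of at most $256$ words, each containing at most five factors $L$ and four voltages. The operator $\mathcal E_v$ is the same sum with each word reversed and $L$ replaced by $\mathcal L$.

In each word of $\langle 1\cdot\mathcal E_vH_0\rangle$, move the factors onto the function $1$ one at a time, starting with the outermost. Voltages move exactly, and filters move with the error (10). Each process $H$ to which (10) is applied contains at most four filters, so $\sup_s\|H\|_4\le Cn^{24}$ by (9) and Hölder's inequality.

We arrive at $\langle H_0\,E1\rangle$ with total error at most $Cn^{24}(n^2\sqrt\alpha+4^{-n})$. Proposition 1 completes the proof. ∎

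We turn to excitation. From here to the end of Lemma 5, $v$ and $F$ denote the block's voltages and their drifts. The vector $w$ is a fixed finite list of gates of the form (2) driven by $v_k$.

For a smooth compactly supported $f(v,w)$, the function $Lf$ is a continuous function of $(v,w,F)$, bounded by $C\|f\|_{C^2}(1+|F|)$. Call a nonzero finite measure $\varpi$ on the space of $(v,w,F)$ *balanced* if it has finite second moments and $\int Lf\,d\varpi=0$ for all such $f$. The noise intensities in $L$ may be any numbers in $[1/M,M]$.

**Lemma 3.** *Let $\varpi$ be balanced. Then all gates lie in $(0,1)$ almost everywhere. If a real analytic function $h(v,w)$ vanishes almost everywhere, then $h(\cdot,w)\equiv0$ for almost every $w$, and $\sum_rg_r\partial_{w_r}h$ vanishes almost everywhere.*

*Proof.* Take $f=\phi(v)\,a\,\psi(w_r/a)$, where $\phi\ge0$ and $\psi$ are smooth and compactly supported, and $\psi'(0)=1$. As $a\to0$, dominated convergence gives $\int_{\{w_r=0\}}\phi\,g_r^+\,d\varpi=0$. Hence $w_r\ne0$ almost everywhere. The same argument applies at $w_r=1$.

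Next take $f=\phi h^2$, with a cutoff $\phi\ge0$. On $\{h=0\}$ we have $Lf=\phi\sum_l\beta_l^2(\partial_{v_l}h)^2$. So the first voltage derivatives of $h$ vanish almost everywhere, and by induction so do all the others. Analyticity gives $h(\cdot,w)\equiv0$ for almost every $w$.

It follows that $L(\phi h)=\phi\sum_rg_r\partial_{w_r}h$ almost everywhere, for every test function $\phi(v,w)$. This proves the last claim. ∎

**Lemma 4.** *Let $\sigma_r$ be finitely many sigmoids with distinct pairs $(\rho_r,|\kappa_r|)$, and let $P_r$ be real polynomials of degree at most one. If $(\sum_rP_r\sigma_r')'$ decays faster than every exponential at $+\infty$, then every $P_r$ is zero.*

*Proof.* For large arguments $x$, the function is an absolutely convergent series $\sum_j(p_j+q_jx)e^{-\lambda_jx}$ with $\lambda_j\uparrow\infty$. The assumed decay forces all coefficients to vanish. The function is meromorphic, so it vanishes identically.

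Suppose some $P_r$ is nonzero, and choose such an $r$ with $|\kappa_r|$ minimal. The point $\rho_r+\mathrm i\pi|\kappa_r|$ is a pole of $\sigma_r$, and of no other sigmoid with a nonzero polynomial. It is not real, so it is not a zero of $P_r$. The function therefore has a pole there, a contradiction. ∎

To apply Lemma 4, fix $w$ and a vector $\xi$. For the gate $r$ of the current $c$, define

$$
P_r=\xi_c(\nu_c-v_k)\,\partial_{w_r}\Pi_c/\underline\tau_r\quad\text{(ionic)},\qquad
P_r=\xi_c\,a_r(1-w_r)(\nu_c-v_i)\quad\text{(synaptic)}. \tag{11}
$$

In the ionic case, $\xi^{\mathsf T}\Phi$ differs from $-3\beta_k^4(\sum_rP_r\sigma_r')'$ by a term with Gaussian decay in $v_k$. In the synaptic case, for fixed $v_i$, it equals $\beta_k^6(\sum_rP_r\sigma_r')''$, which we may integrate once from infinity. In both cases, $\xi^{\mathsf T}\Phi(\cdot,w)\equiv0$ implies the decay required in Lemma 4.

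Let $\Psi_v=\Phi/(1+|\Phi|^2)$, evaluated at the true state, and let $R_v=\langle\Psi_v\Phi^{\mathsf T}\rangle$.

**Lemma 5.** *There is an integer $J$, depending only on $M$ and the block model, such that $\mathbb P(\lambda_{\min}(R_v)<1/J)\le C\alpha$ whenever $t\ge1/\alpha$.*

*Proof.* Put $X_l=(\langle v_l^2\rangle-MK_0)_+$ for every neuron of the network. Averaging (8) gives

$$
\Big(\frac1M+\sum_jd_{lj}\Big)X_l\le|\langle Lv_l^2\rangle|+\sum_jd_{lj}X_j .
$$

Take norms at an index $l$ that maximizes $\|X_l\|_2$. By (7), we obtain $\max_l\|X_l\|_2\le C\sqrt\alpha$. Also $F_l^2\le C(1+v_l^2+\sum_jd_{lj}v_j^2)$. Chebyshev's inequality then gives a constant $K=K(M)$ such that $\langle|v|^2+|F|^2\rangle\le K$ with probability at least $1-C\alpha$.

Fix a sequence $f_1,f_2,\dots$ that is $C^2$-dense among the test functions. Call a measure $\varpi$ *$J$-balanced* if

$$
\int d\varpi\in[\tfrac12,1],\qquad \int(|v|^2+|F|^2)\,d\varpi\le K,\qquad \Big|\int Lf_j\,d\varpi\Big|\le\frac1J\quad(j\le J).
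$$

By (7), the occupation measure defined by $\langle\cdot\rangle$ is $J$-balanced with probability at least $1-C_J\alpha$.

The second-moment bound gives tightness and uniform integrability. Hence any sequence of $J$-balanced measures with $J\to\infty$ has a subsequence along which the noise intensities converge and the measures converge weakly to a balanced measure.

We claim that, for some $J$, every $J$-balanced measure satisfies $\int\Psi_v\Phi^{\mathsf T}d\varpi\succeq I/J$. Otherwise, since the integrand is bounded and continuous, there would be a balanced measure and a unit vector $\xi$ with $\xi^{\mathsf T}\Phi=0$ almost everywhere. By Lemma 3, $\xi^{\mathsf T}\Phi(\cdot,w)\equiv0$ for some $w$ with entries in $(0,1)$. Lemma 4 and (11) then give $\xi=0$, a contradiction. ∎

*Completion of the proof.* Let $\omega(t)=\varepsilon+e^{-t/M}$, so that $\langle\omega\rangle\le\varepsilon+M\alpha$. The gate dynamics contract at rate at least $1/M$, which gives $|\hat w_r-w_r|\le C\omega$.

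The first derivatives of $\Phi$ grow at most linearly in the voltages, and both $\Psi_v$ and $\Psi_v\Phi^{\mathsf T}$ are Lipschitz functions of $\Phi$. Hence

$$
\|\Psi-\Psi_v\|_p\le C_p\,\omega,\qquad \|R-R_v\|_2\le C(\varepsilon+\alpha).
$$

Since $\gamma\ge16$, we have $\int_0^t\gamma e^{-\gamma(t-s)/2}\omega(s)\,ds\le4\omega(t)$. Replace the factors of each word one at a time, using (9) and Hölder's inequality. This gives $\|\mathcal E\Psi-\mathcal E_v\Psi_v\|_2\le Cn^{30}\omega$.

Moreover $|\langle\Psi_v\Phi^{\mathsf T}\theta\rangle-R_v\theta(t)|\le\delta/\alpha$, because $|\Psi_v\Phi^{\mathsf T}|\le1$. Applying Lemma 2 to each entry of $\Psi_v$, we conclude that

$$
\|Q-R\,\theta(t)\|_2\le C\big(n^{30}(\sqrt\alpha+\varepsilon)+2^{-n}+\delta/\alpha\big).
$$

By Lemma 5 and Chebyshev's inequality, $R\succeq I/(2J)$ outside an event of probability at most $C(\alpha+\varepsilon^2)$. Outside that event, $|\hat\theta-\theta|\le2J|Q-R\theta|$. On that event, clipping gives $|\hat\theta-\theta|\le C$. The theorem follows. ∎

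### C. Proof of Theorem 2

We build two networks in which hidden relay neurons compensate for a change in the direct synapse.

*The networks.* There are no ionic currents, applied currents or electrical couplings. Initial voltages and leak reversal potentials are zero. Every synapse has reversal potential $1$ and kinetics $\dot s=\sigma(v)(1-s)-s/2$, where $\sigma(v)=(1+e^{-v})^{-1}$.

Neurons $k$ and $i$ have unit leak and unit noise, and $k$ receives no synapse. All gates driven by $v_k$ start at $0$, so they share one trajectory $s(t)$.

There are $2n$ noiseless hidden neurons $j=0,\dots,2n-1$, with leaks $\lambda_j=1+j/n$. Each $j\ge1$ receives a synapse of conductance $\epsilon$ from $k$, and neuron $0$ receives none. Each hidden neuron projects to $i$ through a gate $s_j$ with $s_j(0)=1/2$. In particular $s_0\equiv1/2$.

For $j\ge1$ the hidden voltage obeys $\dot x_j=-\lambda_jx_j+\epsilon s(1-x_j)$, so $0\le x_j\le\epsilon$. The deviation $\tilde s_j=s_j-1/2$ obeys

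$$
\dot{\tilde s}_j=\tfrac12\big(\sigma(x_j)-\tfrac12\big)-\big(\sigma(x_j)+\tfrac12\big)\tilde s_j=\tfrac18x_j-\tilde s_j+O(\epsilon^2).
$$

Write $z$ for the Laplace variable. Uniformly in $j$, in time and in the path of $v_k$, we obtain

$$
s_j-\tfrac12=\frac{\epsilon}{8\,(z+1)(z+\lambda_j)}\,s+O(\epsilon^2). \tag{12}
$$

*Imitating the direct synapse.* Define the all-pass functions $A_j=\prod_{0\le l<j}(z-\lambda_l)/(z+\lambda_l)$. They satisfy

$$
A_j=\tfrac12(1+z/\lambda_j)(A_j-A_{j+1}).
$$

By summation by parts, any sum of consecutive $A_j$ has modulus at most $1+|z|$ on the imaginary axis. Put

$$
G=\frac{1+b}n\sum_{j=1}^nA_j-\frac bn\sum_{j=n+1}^{2n}A_j .
$$

At infinity, $A_j=1-2\Lambda_j/z+O(z^{-2})$ with $\Lambda_j=\sum_{l<j}\lambda_l$. Since $\Lambda_{j+n}\ge2\Lambda_j$ for $j\le n$, some $b\in(0,1]$ makes $1-G=O(z^{-2})$. For this $b$, we have $|G|\le3(1+|z|)/n$ on the imaginary axis. Partial fractions give

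$$
1-G=\sum_{j=1}^{2n-1}\frac{c_j}{(z+1)(z+\lambda_j)} .
$$

The residue of $A_j$ at $-\lambda_l$ has modulus at most $6^jn^{j-1}/(l!\,(j-1-l)!)\le(6e)^{2n}$. Setting $c_0=-\sum_{j\ge1}c_j$, we get $\sum_{j\ge0}|c_j|\le C_1^n$ for an absolute constant $C_1>1$. By (12),

$$
\Delta:=s-\frac8\epsilon\sum_{j\ge0}c_js_j=Gs+O(\epsilon C_1^n).
$$

Since $s(0)=0$, the signal $Gs$ is the response of the stable filter $G/(z+1)$ to the bounded input $\dot s+s$. This filter has $L^2$ gain at most $3\sqrt2/n$. Choose $\epsilon=T^{-1/4}$ and $n=\lfloor\log T/(8\log C_1)\rfloor$. For large $T$, we then have $\int_0^T\Delta^2dt\le CT/n^2$ on every path.

*Comparison of the two laws.* Let $\delta=an/\sqrt T$, where $a>0$ is a small constant. The conductances onto neuron $i$ are as follows:

- in the first network, $1+\delta$ from $k$ and $8\delta(-c_j)_+/\epsilon$ from hidden neuron $j$;
- in the second network, $1$ from $k$ and $8\delta(c_j)_+/\epsilon$ from hidden neuron $j$.

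The hidden conductances sum to $O(nT^{-1/8})$. Both networks therefore satisfy Assumptions 1 and 2 with a fixed $M$.

The voltage $v_k$ has the same law in both networks, and the drifts of $v_i$ differ by $\delta\Delta(1-v_i)$. Given $v_k$, the process $v_i$ is Gaussian, with mean in $[0,1]$ and variance at most $1/2$. By Girsanov's theorem, the Kullback–Leibler divergence between the two observed laws is

$$
\frac{\delta^2}2\,\mathbb E\int_0^T\Delta^2(1-v_i)^2\,dt\le Ca^2 .
$$

Choose $a$ so that this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. By Le Cam's two-point argument [14], the mean absolute errors of any estimator in the two networks sum to at least $\delta/2$. ∎

### D. Proof of Theorem 3

Tildes refer to the second network. The noise intensities of the two blocks agree, since they are determined by quadratic variations. The gates $w$ and $\tilde w$ of both blocks are causal functionals of the path of $v_k$. Put

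$$
h=\Phi^{\mathsf T}\theta-\tilde\Phi^{\mathsf T}\tilde\theta .
$$

Apply Lemma 2 in both networks with $H_0=h/(1+h^2)$. Both estimates concern functionals of the block's voltages, whose laws agree, so they can be subtracted. This shows that $\|\langle h^2/(1+h^2)\rangle\|_2\to0$ when $\alpha\to0$ with $t=1/\alpha$ and $n=\lceil\log_2t\rceil$.

Now use the compactness argument of Lemma 5 with the list of gates $(w,\tilde w)$. It yields a balanced measure under which $h=0$ almost everywhere.

*Reduction to step responses.* Let $\mathfrak I$ be the set of polynomials in $(w,\tilde w)$ that vanish almost everywhere. By Lemma 3, $\mathfrak I$ contains $h(v,\cdot)$ for every fixed value of the voltages. By the same lemma, it is closed under differentiation along the gate dynamics with $v_k$ held at any fixed value.

These flows are analytic in time, so they preserve the common zero set of $\mathfrak I$. That set is closed and nonempty, and thus contains the steady state for every holding voltage $x$. It then contains every *step response*, meaning the gate trajectory obtained by switching from a steady state at $x$ to a voltage $x'$.

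Along each step response, all gates lie in $(0,1)$ and $h(\cdot,w,\tilde w)\equiv0$.

*Matching the gates.* Group the gates of the two blocks by $(\rho_r,|\kappa_r|)$. Changing the sign of $\kappa_r$ changes the sign of $\sigma_r'$. Apply Lemma 4 to (11), with $\xi=\theta$ in the first block and $\xi=\tilde\theta$ in the second.

Each $P_r$ and $\tilde P_r$ is negative for large $v_k$ in the ionic case, and for large $v_i$ in the synaptic case. Each gate therefore has exactly one partner in the other block, with the same sigmoid. Furthermore $P_r=\tilde P_r$ along step responses. In particular, partners belong to currents with the same reversal potential.

*Synaptic blocks.* We have $\mu_ca_r(1-w_r)=\tilde\mu_c\tilde a_r(1-\tilde w_r)$ along step responses. The relaxation rates $a_r\sigma_r(x')+b_r$ must agree for every $x'$. Hence $a_r=\tilde a_r$ and $b_r=\tilde b_r$, and then $\mu_c=\tilde\mu_c$.

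*Ionic blocks.* Let $c$ and $\tilde c$ be the currents containing the gate $r$ and its partner. Along step responses,

$$
\mu_c\,\partial_{w_r}\Pi_c(w)/\underline\tau_r=\tilde\mu_{\tilde c}\,\partial_{\tilde w_r}\tilde\Pi_{\tilde c}(\tilde w)/\tilde{\underline\tau}_r . \tag{13}
$$

At steady states, this says that a product $\prod_j\sigma_j(x)^{n_j}$ is constant, where $n_j$ is the difference between the exponents of gate $j$ in $\Pi_c$ and $\tilde\Pi_{\tilde c}$. Differentiating its logarithm twice gives $\sum_jn_j\sigma_j'/\kappa_j=0$. By Lemma 4, all $n_j$ vanish.

Thus the currents match, $\Pi_c=\tilde\Pi_c$, and $\mu_c/\underline\tau_r=\tilde\mu_c/\tilde{\underline\tau}_r$. It remains to prove $\tau_r=\tilde\tau_r$.

Suppose that $p+q\ge2$. By (13), every gate of $c$ satisfies $\tilde w_r=\lambda w_r$, where $\lambda=\Pi_c(\tilde w)/\Pi_c(w)$. Then $\lambda=\lambda^{p+q}$, so $\lambda=1$. The step responses coincide, which gives $\tau_r=\tilde\tau_r$ and $\mu_c=\tilde\mu_c$. These currents cancel from $h$.

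Each remaining current has $\Pi_c=w_r$, with step response

$$
w_r(t)=\sigma_r(x')+\big(\sigma_r(x)-\sigma_r(x')\big)e^{-t/\tau_r(x')}.
$$

Differentiating the identity $h=0$ with respect to $x$ gives

$$
\sum_r\sigma_r'(x)\Big(A_r(v)\,e^{-t/\tau_r(x')}-\tilde A_r(v)\,e^{-t/\tilde\tau_r(x')}\Big)=0,\qquad A_r=\mu_c\big((\nu_c-v)(1/\tau_r)'\big)' .
$$

By Lemma 4, each bracket vanishes. The function $(\nu_c-v)(1/\tau_r)'$ tends to zero at infinity, and it is not identically zero because $\tau_r$ is nonconstant. Hence $A_r\not\equiv0$, and $\tau_r(x')=\tilde\tau_r(x')$ for all $x'$. Finally $\mu_c=\tilde\mu_c$. ∎
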